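# Scale Coarsening for Strong Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganter and Kuznetsov characterised the attribute sets that complete a given set to a feature set, and used this to coarsen one scale at a time. They asked for an efficient version for strong feature sets, where every classifier must cover two examples. We study the problem of finding a smallest completion, for every fixed support threshold $r\ge2$ and every class of scales closed under subcontexts. With the size of the completion as parameter, the problem is fixed-parameter tractable if each scale value lies in boundedly many attribute extents, and W[2]-hard otherwise. On the class of all scales of VC-dimension at most $d$, it is W[2]-complete for $d=1$ and W[3]-complete for each fixed $d\ge2$. It is W[4]-complete whenever the VC-dimension is unbounded. For ordinal scales we give an approximation algorithm whose ratio is asymptotically optimal unless $\mathcal P=\mathcal{NP}$.

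## 1 Introduction

A pottery records the clay, the glaze and the firing temperature of every piece, and notes whether it left the kiln intact. The temperature is measured far more finely than anyone needs. The potters would like to keep only a few marks on the thermometer and still be able to explain every success. They do not trust an explanation that fits just one piece.

In the language of Formal Concept Analysis [15], the records form a finite context $(G,M,I)$ with a set $G_+\subseteq G$ of *positive examples*. The objects in $G_-:=G\setminus G_+$ are *negative*. An explanation is an attribute set whose extent contains only positive examples, and enough of them.

**Definition 1.** *Let $r\ge1$. A set $F\subseteq M$ is an **$r$-feature set** iff*
$$G_+=\bigcup\{P'\mid P\subseteq F,\ P'\subseteq G_+,\ |P'|\ge r\}.$$
*If $M=N\,\dot\cup\,C$, then $E\subseteq C$ is called a **completion** iff $N\cup E$ is an $r$-feature set.*

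For $r=1$ and $r=2$ these are the *feature sets* and *strong feature sets* of Ganter and Kuznetsov [14]. Their Theorem 2 characterises completions for $r=1$. It underlies their coarsening procedure, in which $C$ comes from one scale and $N$ from all the others. For nominal, ordinal and interordinal scales it makes a smallest completion easy to find. They restate the criterion for $r=2$ in their Proposition 6 and leave open how to make it efficient. A completion that is minimal under inclusion can be found by deleting attributes one by one, so we ask for a smallest one.

The complexity results known to us concern $r=1$. Finding a feature set of size $k$ is W[2]-complete [8], and the choice of thresholds for numerical data is studied in [5,17]. The work closest to ours is that of Bringmann, Kozma, Moran and Narayanaswamy [6], who show that the transversal problem is polynomial in VC-dimension one and W[1]-hard in VC-dimension two. Few natural problems are known to be complete for W[3] or W[4]; see [4,7].

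Our main result, Theorem 2 in Section 6, shows that for fixed $r\ge2$ a single coarsening step is complete for W[2], W[3] or W[4], depending on the VC-dimension allowed for the scale. Assuming FPT $\ne$ W[2], it also identifies exactly the classes of scales, closed under subcontexts, on which the step is fixed-parameter tractable.

## 2 Completions and Their Tasks

Throughout, $r$ is a constant and $[t]:=\{1,\dots,t\}$. A **scale** is a finite context $\mathbb S=(W,C,J)$, whose objects we call **values**. It is applied to the data by a map $\nu:G\to W$ such that $g\,I\,m\iff\nu(g)\,J\,m$ for all $m\in C$. Some values may not occur in the data, and some attributes may have been discarded earlier. We therefore consider **hereditary** classes $\mathcal S$ of scales, that is, classes closed under isomorphism and subcontexts. The problem $\mathrm{Completion}_r(\mathcal S)$ is the following:

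INSTANCE: A scale $(W,C,J)\in\mathcal S$, a context $(G,N\,\dot\cup\,C,I)$ with a map $\nu$ as above, a set $G_+$ for which $C$ is a completion, and a number $k$.

QUESTION: Is there a completion $E$ with $|E|\le k$?

The parameter is $k$, and $n\ge2$ denotes the size of the instance. The letter $f$ stands for computable functions. For FPT and the classes W[$t$] see [13]. In the upper bounds we disregard the trivial cases $k=0$, $C=\emptyset$ and $G_+=\emptyset$.

**Definition 2.** *A **task** is a pair $(A,U)$ with $A\subseteq C$ and $U\subseteq W$. A set $E\subseteq C$ **solves** it iff $(E\cap A)^J\cap U=\emptyset$.*

*A **demand** consists of a value $v$ and a nonempty list of pairs $(w,U)$ with $w\in W$ and $U\subseteq W$. The set $E$ **fulfils** it iff $E$ solves $(\{v,w\}^J,U)$ for some pair in the list.*

Both notions refer to the scale alone. The data enter through the $r$-element sets $H\subseteq G_+$, each of which defines a task $\tau_H=(A_H,U_H)$ by
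$$A_H:=\nu(H)^J,\qquad U_H:=\nu\big((H'\cap N)'\cap G_-\big).$$
All these tasks can be computed in polynomial time. We say that $E$ **serves** $g\in G_+$ if it solves $\tau_H$ for some $H\ni g$. This property passes to supersets of $E$. The **lower boundary** $L$ is the set of positive examples not served by $\emptyset$.

The first part of the next theorem is the criterion of [14], written for arbitrary $r$. The second part is a converse: once $r\ge2$, every system of demands comes from actual data.

**Theorem 1.**

1. *A set $E\subseteq C$ is a completion iff it serves every $g\in L$.*
2. *Let $r\ge2$. Given a scale and $s\ge1$ demands fulfilled by $C$, one can construct in polynomial time data on this scale whose completions are exactly the sets fulfilling all the demands. Moreover $|L|\le s$, and $N$ consists of two ordinal scales and one further attribute.*

*Proof.* 1. Put $F:=N\cup E$. Suppose that $P\subseteq F$, $g\in P'\subseteq G_+$ and $|P'|\ge r$. Choose an $r$-element set $H$ with $g\in H\subseteq P'$. Then $P\subseteq H'\cap F$, so $(H'\cap F)'\subseteq G_+$. Conversely, if this inclusion holds for some $H\ni g$, then $P:=H'\cap F$ covers $g$ as Definition 1 requires. Since
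$$(H'\cap F)'=(H'\cap N)'\cap(E\cap A_H)',$$
the inclusion holds iff $E$ solves $\tau_H$. Positive examples outside $L$ are served by every $E$.

2\. Give each pair in each list its own integer position. Arrange that the positions of the $p$-th demand form an interval $[a_p,b_p]$, and leave one spare position between consecutive intervals. Each object $g$ will carry an interval $[a(g),b(g)]$. The set $N$ consists of a marker $\star$ and the attributes "$a(g)\le i$" and "$b(g)\ge i$" for all positions $i$. The objects are as follows.

- The $p$-th demand, with value $v_p$, gets a positive object $g_p$ with value $v_p$ and interval $[a_p,b_p]$.
- A pair $(w,U)$ at position $q$ gets $r$ positive objects with value $w$, called *companions*, and one negative object for each value in $U$. All have the interval $[q,q]$.
- A spare position $q$ gets one negative object for each value in $W$, with interval $[q,q]$.

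Exactly the companions have the marker. They are covered by $\{\star\}$, so $L\subseteq\{g_1,\dots,g_s\}$.

Let $g_p\in H$. Then $\star\notin H'$, and a negative object at position $i$ lies in $(H'\cap N)'$ iff
$$\min_{h\in H}b(h)\le i\le\max_{h\in H}a(h).$$
If $H$ consists of $g_p$ and $r-1$ companions of a pair $(w,U)$ from the $p$-th list, this gives $\tau_H=(\{v_p,w\}^J,U)$. Thus a set fulfilling the $p$-th demand serves $g_p$.

Conversely, let $E$ solve $\tau_H$ for some $H\ni g_p$, and pick $h\in H\setminus\{g_p\}$. If $h$ belonged to another demand, a spare position would satisfy the displayed inequalities. Then $U_H=W$, which is impossible because $v_p\in(E\cap A_H)^J$. So $h$ is a companion of a pair $(w,U)$ from the $p$-th list. Now $A_H\subseteq\{v_p,w\}^J$ and $U_H\supseteq U$, and therefore $E$ solves $(\{v_p,w\}^J,U)$. ∎

**Example.** Let $r=2$, let $N=\{\text{glazed},\text{thin},\text{stoneware}\}$, and scale the heat ordinally by $C=\{{\ge}1,{\ge}2,{\ge}3\}$.

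| | glazed | thin | stoneware | heat | intact |
|---|:-:|:-:|:-:|:-:|:-:|
| vase | × | × | | 3 | + |
| bowl | × | | × | 1 | + |
| jug | | × | × | 3 | + |
| mug | × | | | 0 | − |
| plate | | × | | 2 | − |

- The set $N$ is a feature set but not a strong one, and $L=\{\textit{vase}\}$.
- The set $\{\textit{vase},\textit{bowl}\}$ has the task $(\{{\ge}1\},\{0\})$, and $\{\textit{vase},\textit{jug}\}$ has the task $(C,\{2\})$.
- Hence $\{{\ge}1\}$ and $\{{\ge}3\}$ are completions, but $\{{\ge}2\}$ is not.

For $r=1$ this cannot happen. Each example then has just one task, and on an ordinal scale a completion merely has to meet certain intervals of thresholds.

## 3 Efficient Coarsening

The **valency** of a scale is the largest number of distinct attribute extents that contain a common value. Nominal scales have valency one.

**Proposition 1.** *On scales of valency at most $c$, where $c\ge1$, the completion problem can be solved in time $c^kn^{O(1)}$. A completion of at most $c$ times the minimum size can be found in polynomial time.*

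*Proof.* Attributes with the same extent are interchangeable, so keep one for each extent. Then $|\nu(g)^J|\le c$ for all $g$. Whether $E$ serves $g$ depends only on $E\cap\nu(g)^J$. So if $E$ does not serve $g$, every completion contains an element of $\nu(g)^J\setminus E$.

Start with $E=\emptyset$ and repeatedly pick an unserved $g$. Branching on the element to be added gives a search tree of depth at most $k$, with at most $c$ children per node. For the approximation, add all of $\nu(g)^J$ instead. Each round then adds a new element of a fixed smallest completion. ∎

For ordinal scales the criterion takes a simple form.

**Proposition 2.** *Suppose that any two attribute extents of the scale are nested or disjoint. Then the completions are exactly the transversals of the sets*
$$T_g:=\{m\in C\mid\{m\}\text{ serves }g\},\qquad g\in L.$$
*If $L\neq\emptyset$, a completion of at most $1+\ln|L|$ times the minimum size can be found in polynomial time.*

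*Proof.* Let $E$ solve $\tau_H$, where $g\in H\cap L$. Then $E\cap A_H\ne\emptyset$. The extents of the attributes in this set all contain $\nu(g)$, so they form a chain. An attribute with the smallest extent solves $\tau_H$ alone, and thus $E$ meets $T_g$. The converse is clear. The ratio is that of the greedy algorithm for a transversal of $|L|$ sets [16]. ∎

We now show that every hereditary class not covered by Proposition 1 contains the whole transversal problem:

INSTANCE: Nonempty sets $T_1,\dots,T_s\subseteq[t]$ and a number $k$.

QUESTION: Is there a set of at most $k$ elements that meets every $T_p$?

This problem is W[2]-complete [13]. For every $\varepsilon>0$ it is $\mathcal{NP}$-hard to approximate its optimum within $(1-\varepsilon)\ln s$ [10]. The Ramsey argument in the next proof is the standard one for unavoidable submatrices [2,9].

**Proposition 3.** *Let $r\ge2$ and let $\mathcal S$ be hereditary of unbounded valency. From $T_1,\dots,T_s$ one can construct in polynomial time data on a scale in $\mathcal S$, with $|L|\le s$, whose completions are exactly the transversals.*

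*Proof.* Consider three series of scales with attribute set $[t]$. The last two columns will be used for the demands.

| series | values | $w\,J\,m$ iff | $v$ | pair for $m$ |
|---|---|---|---|---|
| (a) | $0,\dots,t,\top$ | $w=m$ or $w=\top$ | $\top$ | $(m,\{0\})$ |
| (b) | $0,\dots,t$ | $w\ne m$ | $0$ | $(0,\{m\})$ |
| (c) | $0,\dots,t$ | $w\ge m$ | $t$ | $(m,\{m-1\})$ |

We claim that $\mathcal S$ contains one entire series. Fix $t$. Take a scale in $\mathcal S$ and a value $\top$ having sufficiently many attributes with distinct extents. Choose a value $w_0$ on which these attributes do not all agree. Keep the larger of the two sides, let $m_0$ be an attribute on the other side, and repeat with the attributes kept. This gives long sequences $(w_j)$ and $(m_i)$ such that $w_j$ treats all $m_i$ with $i>j$ alike, and $m_j$ in the opposite way.

By the pigeonhole principle and Ramsey's theorem we may pass to a subsequence, indexed by $0,\dots,t$, on which the truth of $w_j\,J\,m_i$ is constant for $j=i$ and constant for $j>i$. The incidence is then given by one of the conditions $j=i$, $j\ne i$, $j\ge i$, $j<i$. Delete $m_0$. The first case, together with $\top$, gives (a), and the second gives (b). The other two give (c), the last after reversing the numbering. One series occurs for infinitely many $t$, and hence by heredity for all $t$.

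In each series, let $v$ and the pair $(w,U)$ for $m$ be as in the table. Then $m$ is the only attribute in $\{v,w\}^J$ that the single value in $U$ lacks. So $E$ solves $(\{v,w\}^J,U)$ iff $m\in E$. For each $p$, form the demand with value $v$ that lists the pairs for all $m\in T_p$, and apply Theorem 1. ∎

In particular, for $r\ge2$ the ratio in Proposition 2 is asymptotically optimal on ordinal scales, unless $\mathcal P=\mathcal{NP}$.

## 4 Scales of Dimension One

The **VC-dimension** of a scale is the largest size of a set $B\subseteq C$ all of whose subsets have the form $w^J\cap B$. Nominal, contranominal, ordinal and interordinal scales have VC-dimension at most one, because any two of their attribute extents are nested, are disjoint, or cover $W$.

Our upper bounds use the logical description of the W-hierarchy due to Downey, Fellows and Regan [11], in the form given in [13, Chapter 7]. A $\Sigma_{t,u}$-sentence is a prenex first-order sentence with $t$ alternating quantifier blocks, of which the first is existential and the others have length at most $u$. For fixed $t$ and $u$, deciding whether a finite relational structure satisfies a $\Sigma_{t,u}$-sentence is in W[$t$], with the length of the sentence as parameter. So it suffices to construct, in time $f(k)n^{O(1)}$, a structure and such a sentence of length at most $f(k)$.

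The next proof uses three familiar tools: tree representations of cross-free families [12], heavy paths [18], and the interval decompositions of range searching [3].

**Proposition 4.** *On scales of VC-dimension at most one, the completion problem is in* W[2].

*Proof.* We first number the attributes. Fix a value $w_0$. For $m\in C$ let $B_m$ be the one of $m^J$ and $W\setminus m^J$ that avoids $w_0$. Any two of these sets are nested or disjoint, since otherwise two attributes would show all four incidence patterns.

Treat the attributes with $B_m=m^J$ and the remaining ones separately. Within each kind, order those with $B_m\neq\emptyset$ by inclusion of $B_m$, arranging equal sets in a chain. The elements above any given one form a chain, so we obtain two rooted forests. For nonempty $X,Y\subseteq W$ put
$$[Y,X]:=\{m\in C\mid Y\subseteq m^J\subseteq W\setminus X\}.$$
In the first forest this set is given by $Y\subseteq B_m\subseteq W\setminus X$, and in the second by $X\subseteq B_m\subseteq W\setminus Y$. In each it is therefore empty or a path from a node to one of its ancestors.

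Link every inner node to one child with a largest subtree. This splits the forests into paths. Number $C$ from $0$ onwards, consecutively along each of these paths. Going up an edge that is not a link at least doubles the size of the subtree. Hence each $[Y,X]$ is a union of at most $2(1+\log_2n)$ intervals of numbers.

Let $\beta:=\lceil n^{1/k}\rceil$. Call the intervals $\{j\beta^l,\dots,(j+1)\beta^l-1\}$ with $j\ge0$ and $0\le l\le k$ *canonical*. Each attribute lies in $k+1$ of them. Each interval of attributes is the union of its maximal canonical subintervals, of which there are at most $2k\beta$. So each $[Y,X]$ is a union of at most
$$t:=4k\beta(1+\log_2n)$$
canonical intervals. Since $\beta^k\le2^kn$ and $(1+\log_2n)^k\le f(k)n$, the number $t^k$ is at most $f(k)n^2$.

Now consider a task $\tau_H=(A,U)$. Call the nonempty sets $U\setminus m^J$ with $m\in A$ its *pieces*. The values in $\nu(H)$ have all attributes of $A$. Taking one of them in place of $w_0$ above shows that any two pieces are nested or disjoint. The attributes of $A$ that produce a piece $X$ form the set
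$$A_X=[\nu(H)\cup(U\setminus X),\,X].$$
A set $E$ solves the task iff the pieces produced by $E\cap A$ cover $U$. For $|E|\le k$ this means that $U$ has a partition into at most $k$ pieces $X$ such that $E$ meets each $A_X$.

There are at most $k^k$ partitions of $U$ into at most $k$ pieces, and they can be listed as follows. Each arises from the partition into maximal pieces by repeatedly replacing a block by the maximal pieces properly contained in it. Such a step increases the number of blocks. So there are fewer than $k$ steps, each with fewer than $k$ choices.

For each $H\ni g$ and each such partition, choose in all possible ways one canonical interval from the decomposition of every $A_X$. This gives a list $\Lambda_g$ of $f(k)n^{O(1)}$ families, each consisting of at most $k$ canonical intervals. A set $E$ with $|E|\le k$ serves $g$ iff it meets all members of some family in $\Lambda_g$.

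Such a set $E$ meets at most $k(k+1)$ canonical intervals. So there are at most $s:=2^{k(k+1)}$ families all of whose members it meets, and these can be guessed together with $E$. Take as universe $G_+$, $C$, all listed families and the empty family. Let $R_i(z,m)$ hold if $z$ is a family, $m\in C$, and either $z$ has fewer than $i$ members or $m$ lies in its $i$-th member. A completion of size at most $k$ exists iff
$$\exists x_1\dots x_k\,\exists z_1\dots z_s\,\forall g\ \Big(\bigwedge_{j\le s}\bigwedge_{i\le k}\bigvee_{l\le k}R_i(z_j,x_l)\ \wedge\ \big(g\in G_+\to\bigvee_{j\le s}z_j\in\Lambda_g\big)\Big).$$
This is a $\Sigma_{2,1}$-sentence. ∎

## 5 Scales of Bounded Dimension

In general, saying that $E$ solves $(A,U)$ takes a universal quantifier over $U$. When the VC-dimension is at most a constant $d\ge1$, we shall replace it by an existential one. There are two steps.

For $x=(x_1,\dots,x_k)\in C^k$ and $Y\subseteq[k]$, let $\chi_Y:W\to\{0,1\}$ be the indicator function of $\{x_i\mid i\in Y\}^J$. An **omission pattern** $\sigma$ selects a subset $\sigma(B)$ of each $(d+1)$-element set $B\subseteq[k]$. The tuple $x$ **obeys** $\sigma$ if there are no $B$ and $w\in W$ with $\{i\in B\mid w\,J\,x_i\}=\sigma(B)$. In VC-dimension at most $d$, every tuple obeys some omission pattern, whether or not it has repeated entries.

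The first step is the degree reduction from the algebraic proof of the Sauer–Shelah lemma [19]. What matters here is that the coefficients depend only on the pattern and on $K$.

**Proposition 5.** *From $\sigma$ and $K\subseteq[k]$ one can compute integers $c_Y$ such that every $x$ obeying $\sigma$ satisfies*
$$\chi_K=\sum_{Y\subseteq K,\ |Y|\le d}c_Y\chi_Y.$$

*Proof.* This is trivial for $|K|\le d$. Otherwise let $B$ consist of the first $d+1$ elements of $K$. Since $x$ obeys $\sigma$,
$$0=\prod_{i\in\sigma(B)}\chi_{\{i\}}\prod_{i\in B\setminus\sigma(B)}(1-\chi_{\{i\}})=\sum_{\sigma(B)\subseteq Y\subseteq B}(-1)^{|Y\setminus\sigma(B)|}\chi_Y.$$
Multiplying by $\chi_{K\setminus B}$ expresses $\chi_K$ as an integer combination of the functions of proper subsets of $K$. Apply induction. ∎

The second step tests a linear equation by looking at only two of its terms at a time. This is the "squaring trick" of Abboud, Lewi and Williams [1]. We prove it in the form that we need.

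**Proposition 6.** *Given integers $c=(c_1,\dots,c_s)$ and $n\ge1$, one can compute in time $f(c)n^{O(1)}$ a set $Z$ and relations $P_{ij}\subseteq Z\times\{0,\dots,n\}^2$ such that, for all $a_1,\dots,a_s\in\{0,\dots,n\}$,*
$$\sum_ic_ia_i=0\iff\text{some }z\in Z\text{ satisfies }P_{ij}(z,a_i,a_j)\text{ for all }i,j\in[s].$$
*The exponent of $n$ is an absolute constant.*

*Proof.* Put $\lambda:=\lceil\sqrt{\log_2(n+1)}\rceil$, $\beta:=2^\lambda$ and $\gamma:=1+\sum_i|c_i|$. Each $a\in\{0,\dots,n\}$ has a vector $\hat a$ of $\lambda$ digits in base $\beta$. Let $V$ be the set of integer vectors $(y_0,\dots,y_{\lambda-1})$ with all $|y_l|<\gamma\beta$ and $\sum_ly_l\beta^l=0$. Then
$$\sum_ic_ia_i=0\iff\sum_ic_i\hat a_i\in V.$$
In a vector of $V$, each coordinate is determined modulo $\beta$ by the preceding ones. So $V$ can be listed by trying at most $(2\gamma)^\lambda$ vectors.

Let $Z$ consist of all $z=(y,(p_{ij}),(q_i))$ such that $y\in V$, the $p_{ij}$ and $q_i$ are integers of absolute value at most $\gamma\lambda\beta^2$, and
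$$\sum_{i,j}c_ic_jp_{ij}-2\sum_ic_iq_i+\langle y,y\rangle=0.$$
Let $P_{ij}(z,a,b)$ mean that $p_{ij}=\langle\hat a,\hat b\rangle$ and $q_i=\langle\hat a,y\rangle$. If all $P_{ij}(z,a_i,a_j)$ hold, the last equation reads $\|\sum_ic_i\hat a_i-y\|^2=0$, so $\sum_ic_i\hat a_i\in V$. Conversely, if this sum lies in $V$, take it as $y$ and use the true inner products.

The number of candidates for $z$ is at most $(2\gamma)^\lambda(2\gamma\lambda\beta^2+1)^{s^2+s}\le2^{e\lambda}$, where $e$ is computable from $c$. Finally,
$$e\lambda\le e^2+\lambda^2/4\le e^2+\log_2(n+1).$$
So there are at most $2^{e^2}(n+1)$ candidates. ∎

The set $Z$ is small enough to be the range of a single variable. Each positive example can therefore have its own certificate.

**Proposition 7.** *For each fixed $d$, the completion problem on scales of VC-dimension at most $d$ is in* W[3].

*Proof.* For an $r$-element set $H\subseteq G_+$ and $Y\subseteq[k]$ put
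$$a_Y(H,x):=\sum_{u\in U_H}\chi_Y(u)\in\{0,\dots,n\}.$$
This number depends only on $H$ and the $x_i$ with $i\in Y$. The set $\{x_1,\dots,x_k\}$ solves $\tau_H$ iff there is some $K\subseteq[k]$ such that $x_i\in A_H$ for all $i\in K$ and $a_K(H,x)=0$.

For each pair $(\sigma,K)$, apply Proposition 6 to the coefficients $c_Y$ from Proposition 5. This gives a set $Z_{\sigma,K}$ and relations $P^{\sigma,K}_{XY}$. Let $\psi_{\sigma,K}(x,H,z)$ be the conjunction of the following statements:

1. $x$ obeys $\sigma$;
2. $x_i\in A_H$ for all $i\in K$;
3. $z\in Z_{\sigma,K}$, and $P^{\sigma,K}_{XY}\big(z,a_X(H,x),a_Y(H,x)\big)$ holds for all $X,Y\subseteq K$ of size at most $d$.

Under the first statement we have $a_K=\sum_Yc_Ya_Y$, so the third holds for some $z$ iff $a_K=0$. Every tuple obeys some $\sigma$. Hence $\{x_1,\dots,x_k\}$ solves $\tau_H$ iff $\exists z\bigvee_{\sigma,K}\psi_{\sigma,K}(x,H,z)$.

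Take as universe the disjoint union of $G_+$, $C$, the set of all $H$, and the sets $Z_{\sigma,K}$. The first statement is a conjunction of atoms of arity $d+1$, one for each $B$. The second uses a binary relation. In the third, each pair $X,Y$ gives a relation between $z$, $H$ and at most $2d$ attributes. The number of relations and the coefficients depend only on $k$ and $d$. So the structure can be computed in time $f(k)n^{O(1)}$.

A completion of size at most $k$ exists iff
$$\exists x_1\dots x_k\,\forall g\,\exists H\,\exists z\ \Big(\bigwedge_ix_i\in C\ \wedge\ \Big(g\in G_+\to\big(g\in H\wedge\bigvee_{\sigma,K}\psi_{\sigma,K}(x,H,z)\big)\Big)\Big).$$
This is a $\Sigma_{3,2}$-sentence. ∎

The bound is attained in dimension two. Consider the contraordinal scale $(P,P,\not\ge)$, where $P$ is a product of two finite chains. Among any three points of $P$, one lies below the join of the other two. So this scale has VC-dimension at most two. The next proof uses intervals that slide across two copies of a set; a similar device appears in [6].

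**Proposition 8.** *Let $r\ge2$. If a hereditary class $\mathcal S$ contains the contraordinal scales of all products of two finite chains, then $\mathrm{Completion}_r(\mathcal S)$ is* W[3]*-hard.*

*Proof.* We start from weighted antimonotone 3-normalised satisfiability, which is W[3]-complete [13, Chapter 7]:

INSTANCE: A doubly indexed family of sets $T_{pq}\subseteq[t]$ and a number $k$.

QUESTION: Is there a $k$-element set $X\subseteq[t]$ such that for each $p$ there is a $q$ with $X\cap T_{pq}=\emptyset$?

We may assume that $2\le k\le t$ and that each $p$ has at least one $q$.

Put $s:=2kt$ and $C:=[s]$. The values are the intervals $D\subseteq C$, including $\emptyset$, with $D\,J\,m$ iff $m\notin D$. This scale is in $\mathcal S$, since it embeds in the contraordinal scale of $\{0,\dots,s\}^2$. To see this, send the attribute $m$ to $(m,s-m)$, the value $[a,b]$ to $(b,s-a)$, and the value $\emptyset$ to $(0,0)$.

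All our demands use $v=w=\emptyset$, a value that has every attribute. So a pair is specified by its set $U$, and $E$ solves the corresponding task iff it meets every interval in $U$.

Divide $C$ into $k$ consecutive blocks of length $2t$. For $i\in[k]$ and $a\in[t]$, let $\Pi(i,a)$ consist of the $a$-th and the $(t+a)$-th element of block $i$. Let $D(i,a)$ be the interval strictly between them, which is nonempty. Then
$$\Pi(j,b)\text{ meets }D(i,a)\iff j=i\text{ and }b\ne a.$$
We impose two kinds of demands, all of which $C$ fulfils.

- For each $i<k$ there is a demand listing, for all $a<b$, the set of the four one-element intervals contained in $\Pi(i,a)\cup\Pi(i+1,b)$.
- For each $p$ there is a demand listing, for all $q$, the set $U_{pq}:=\{D(i,a)\mid i\in[k],\ a\in T_{pq}\}$.

The first kind forces some $\Pi(i,a)$ into $E$ for every $i\in[k]$. So a set $E$ with $|E|\le2k$ fulfils these demands iff
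$$E=\Pi(1,a_1)\cup\dots\cup\Pi(k,a_k)\quad\text{for some }a_1<\dots<a_k.$$
Such a set meets every interval in $U_{pq}$ iff no $a_i$ lies in $T_{pq}$. Theorem 1 now yields an equivalent instance with parameter $2k$. ∎

## 6 Classifying the Scales

It remains to treat classes with no bound on the dimension.

**Proposition 9.** *The completion problem is in* W[4]. *For $r\ge2$ it is* W[4]*-hard on every hereditary class $\mathcal S$ of unbounded VC-dimension.*

*Proof.* By Theorem 1 the problem is expressed by the $\Sigma_{4,1}$-sentence
$$\exists x_1\dots x_k\,\forall g\,\exists H\,\forall u\ \Big(g\in G_+\to\Big(g\in H\wedge\big(u\in U_H\to\bigvee_i(x_i\in A_H\wedge\neg\,u\,J\,x_i)\big)\Big)\Big).$$
For hardness we use weighted monotone 4-normalised satisfiability, which is W[4]-complete [13, Chapter 7]:

INSTANCE: A triply indexed family of nonempty sets $T_{pql}\subseteq[t]$, with nonempty index ranges, and a number $k$.

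QUESTION: Is there a set $X$ with $|X|\le k$ such that for each $p$ there is a $q$ for which $X$ meets $T_{pql}$ for all $l$?

The class $\mathcal S$ is hereditary and has unbounded VC-dimension, so it contains $(W,[t],\ni)$ for every family $W$ of subsets of $[t]$. Let $W$ consist of $[t]$ and all the sets $[t]\setminus T_{pql}$. Let $U_{pq}$ be the set of these complements for fixed $p$ and $q$. For each $p$, form the demand with value $[t]$ that lists the pairs $([t],U_{pq})$. A set $E$ solves the task of such a pair iff it meets $T_{pql}$ for all $l$. Apply Theorem 1. ∎

We can now state the main result.

**Theorem 2.** *Fix $r\ge2$ and a hereditary class $\mathcal S$ of scales. The problem $\mathrm{Completion}_r(\mathcal S)$ has the following complexity.*

1. *If $\mathcal S$ has bounded valency, it is fixed-parameter tractable and has a polynomial-time constant-factor approximation. Otherwise it is* W[2]*-hard, and $\mathcal{NP}$-hard to approximate within $(1-\varepsilon)\ln|L|$ for every $\varepsilon>0$.*
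2. *If $\mathcal S$ has VC-dimension at most one, it is in* W[2].
3. *If $\mathcal S$ has bounded VC-dimension, it is in* W[3]. *Otherwise it is* W[4]*-complete.*
4. *If $\mathcal S$ is the class of all scales of VC-dimension at most $d$, it is* W[2]*-complete for $d=1$ and* W[3]*-complete for every fixed $d\ge2$.*

*All hardness statements hold even when $N$ consists of two ordinal scales and one further attribute.*

*Proof.* Part 1 follows from Propositions 1 and 3, part 2 from Proposition 4, and part 3 from Propositions 7 and 9. For the lower bounds in part 4, note that ordinal scales have VC-dimension at most one and unbounded valency, and that Proposition 8 applies when $d\ge2$. Every reduction passes through Theorem 1, which gives the last statement. ∎

For the usual families of scales, each taken together with its subcontexts, we obtain the following for every fixed $r\ge2$.

| scales | smallest completion |
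|---|---|
| nominal | polynomial time |
| ordinal, interordinal or contranominal | W[2]-complete |
| contraordinal on a product of two chains | W[3]-complete |
| Boolean | W[4]-complete |

The two highest levels depend on the attributes in $N$, which are kept without being counted in $k$. Selecting a whole strong feature set of size $k$ from scratch stays on the second level.

**Proposition 10.** *On instances with $N=\emptyset$, the completion problem is in* W[2] *for arbitrary scales.*

*Proof.* Use the universe $G\,\dot\cup\,C$. Quantify existentially over attributes $x_1,\dots,x_k$ and, for each $Y\subseteq[k]$, over elements $h_{Y,1},\dots,h_{Y,r}$. Call $Y$ *active* if these are distinct objects having all $x_i$ with $i\in Y$. This is a quantifier-free condition, and it can be made false by choosing $h_{Y,1}\in C$. Now require that an object $g$ is positive iff, for some active $Y$, it has all $x_i$ with $i\in Y$. This needs one universal quantifier, and the resulting $\Sigma_{2,1}$-sentence expresses Definition 1. ∎

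## 7 Conclusion

We extended the completion criterion of Ganter and Kuznetsov to every fixed support threshold $r\ge2$, proved a converse, and used both to determine the cost of an optimal coarsening step. Among hereditary classes of scales, and provided that the W-hierarchy is strict, the step is fixed-parameter tractable exactly for bounded valency and W[4]-complete exactly for unbounded VC-dimension. On ordinal scales it is precisely the transversal problem, so the greedy algorithm gives essentially the best possible ratio unless $\mathcal P=\mathcal{NP}$.

One boundary is left open. For a general hereditary class of unbounded valency and finite VC-dimension at least two, Theorem 2 shows only that the problem is W[2]-hard and lies in W[3]. We do not know a structural description of the classes on which it is W[3]-complete.
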